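# Two-Tier Mapper: an elementary proof of the completeness theorem based on Euler's formula

Claude

*Autonomous unpublished manuscript*

The theory of Two-Tier Mapper (TTMap) rests on a theorem of Jeitziner, Carrière, Rougemont, Oudot, Hess and Brisken: the output graph is determined by an extended persistence diagram whose points are sorted by connected component. We prove this theorem in full generality by counting the vertices, edges and cycles of a graph. No exact sequence, zigzag module or geometric interpretation of the diagram is needed. One computation covers regular levels, critical levels and intervals of every kind. It also corrects the original reconstruction rule, which can create too many nodes.

## 1 Introduction

Mapper [1] summarizes a function on a space by a graph, whose nodes are the connected components of the preimages of chosen intervals. TTMap [2] was designed for gene expression data and uses two tiers of intervals: the whole real line, and a family of disjoint intervals.

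To compare outputs, Jeitziner et al. encode them in a descriptor built from the extended persistence diagram [3] of the Reeb graph. Their central result [2, Theorem 4.2] is that the graph can be recovered from this descriptor. It is what makes their three stability theorems, which concern descriptors, relevant to TTMap.

The difficulty is to count the components over an interval using only the diagram. In [2] the count is carried out at one regular level, by a dimension chase through a Mayer–Vietoris sequence, with the help of results from [4, 5] that relate diagram points to branches and holes. The extensions to critical levels and to intervals are asserted without details.

A second route is the theorem of Bendich, Edelsbrunner, Morozov and Patel [6], which reads the homology of interlevel sets from the diagram in all degrees. Its proof decomposes the levelset zigzag module and carries a basis through the Mayer–Vietoris pyramid of [7], using a lemma with six cases. A later treatment [8] rests on a decomposition theorem for relative interlevel set homology.

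Here we give a proof that i) obtains the count from the rank–nullity theorem, ii) uses only the definition of the diagram, iii) applies to all intervals without genericity assumptions, and iv) yields an explicit reconstruction rule.

## 2 Results

### 2.1 Method description

The TTMap graph is a disjoint union of stars, one for each component $K$ of the Reeb graph. It therefore suffices to count the components of $K$ over an interval, say $[a,b]$.

Let $A$ be the part of $K$ at heights at most $b$, and $B$ the part at heights at least $a$. Euler's formula gives

$$\beta_0(A\cap B)=\beta_0(A)-\beta_0(K,B)+\beta_1(K,B)-\operatorname{rank}\big(H_1(A)\to H_1(K,B)\big).$$

Every group and map on the right belongs to the extended persistence module. Each of the four terms is thus, by definition, a number of points of the diagram.

### 2.2 Theoretical aspects

Each point of the diagram has a *lifespan*, an interval whose ends are open or closed according to the type of the point. Theorem 4.2 makes the following statements precise.

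- *Component count.* There are as many components over an interval $I$ as there are lifespans that meet $I$ and have no open endpoint in $I$.
- *Completeness.* Applying this count to each connected component recovers the TTMap graph, with the interval attached to each node.

### 2.3 Validation on an example

Take a vertical segment from height $0$ to height $7$. Attach a branch descending from $2$ to $1$, a second edge between heights $3$ and $4$, and a branch ascending from $5$ to $6$. The lifespans are $[0,7]$, $[1,2)$, $(3,4)$ and $(5,6]$.

| Interval $I$ | Lifespans counted | Components over $I$ |
|---|---|---|
| $[0,2)$ | $[0,7]$, $[1,2)$ | 2 |
| $[0,2]$ | $[0,7]$ | 1 |
| $(3,4)$ | $[0,7]$, $(3,4)$ | 2 |
| $[3,4)$ | $[0,7]$ | 1 |
| $(5,7]$ | $[0,7]$, $(5,6]$ | 2 |

Step 2 of the reconstruction in [2] creates a node for a branch whenever its tip lies over $I$. For $I=[0,2]$ this adds a node for the descending branch, although the preimage is connected. Our rule differs only in omitting branches with both endpoints in $I$. The statement of the completeness theorem is unaffected.

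## 3 Discussion

The proof is short because it uses the pair $(K,B)$, which occurs in the definition of the diagram. The computation in [2] uses the absolute homology of $B$, which does not occur there and has to be translated into diagram points. The arguments in [6, 7, 8] relate whole diagrams of vector spaces to one another. They prove much more, but TTMap needs only one dimension per component and interval.

Of the assumptions on the lower tier, only the disjointness of its intervals is used. The stability theorems of [2], which are reductions to earlier stability results, are not revisited.

**Acknowledgement of earlier work.** The descriptor, the lifespans, the three-step scheme and the reduction to a count come from [2], as does the splitting into $A$ and $B$ when $a=b$. For closed intervals the counting formula is the degree-zero case of the one in [6], so the contribution here is its derivation. Lemma A is not a new fact about homology: it also follows from excision and the exact sequence of $(A,A\cap B)$, which form one of the diamonds in [6, 7]. Tian and Wang [9, Appendix A] combine Euler's formula with extended persistence of graphs, taking the component count from [6]. That the Reeb quotient preserves components over intervals is known [5, 10], and is reproved below.

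## 4 Methods

As in [2], $f:X\to\mathbb R$ is of Morse type [7], [5, Definition 2.1]. Homology has coefficients in a field, and $\beta_i=\dim H_i$.

### 4.1 Mathematical background

This subsection collects the standard facts needed to define the descriptor.

**Reeb graphs.** Collapsing each connected component of each level set of $f$ to a point gives a quotient map $\pi:X\to R$ and a function $\tilde f$ with $f=\tilde f\circ\pi$. For $f$ of Morse type, $R$ is a multigraph with finitely many vertices and edges. Its vertices lie over the critical values, and $\tilde f$ maps each edge homeomorphically onto a closed interval ([10, Proposition 2.12], [5, Section 2.4]). This is our only use of the Morse-type hypothesis. To include unbounded $f$, we allow unbounded edges and infinite coordinates in diagrams.

**Homology of graphs.** Let $L$ be a possibly empty subgraph of a finite multigraph $K$. Then $H_1(K,L)$ and $H_0(K,L)$ are the kernel and cokernel of the boundary map

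$$C_1(K)/C_1(L)\longrightarrow C_0(K)/C_0(L),$$

where $C_1$ and $C_0$ have the edges and the vertices as bases. Rank–nullity gives Euler's formula

$$\beta_0(K,L)-\beta_1(K,L)=\#\{\text{vertices not in }L\}-\#\{\text{edges not in }L\}.\tag{1}$$

**Extended persistence.** Let $K$ be a connected component of $R$ and $h=\tilde f|_K$. Write $K_{\le b}=h^{-1}((-\infty,b])$ and $K_{\ge a}=h^{-1}([a,\infty))$. The extended persistence module in degree $i$ is

$$\cdots\to H_i(K_{\le b})\to\cdots\to H_i(K)\to\cdots\to H_i(K,K_{\ge a})\to\cdots,$$

where $b$ increases, $a$ decreases, and the maps are induced by inclusions. It is a finite direct sum of interval modules, and the diagram $\mathrm{Dg}(h)$ has one point $(x,y)$ for each summand ([3], [5, Section 2.2]). Call a point *alive* where its summand is nonzero. Its type and coordinates record where that is:

| Type | Alive in $K_{\le b}$ | Alive in $(K,K_{\ge a})$ |
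|---|---|---|
| $\mathrm{Ord}_i$ | $x\le b<y$ | never |
| $\mathrm{Ext}_i$ | $x\le b$ | $y<a$ |
| $\mathrm{Rel}_i$ | never | $y<a\le x$ |

*Table 1. The meaning of a point $(x,y)$ of the diagram.*

In each degree, the dimension of a group is therefore the number of points alive there. The rank of a map is the number of points alive at both its source and its target.

There are no $\mathrm{Ord}_1$ points, since $H_1(K_{\le b})\to H_1(K)$ is injective. There are no $\mathrm{Rel}_0$ points, since $H_0(K)\to H_0(K,K_{\ge a})$ is surjective. As $K$ is connected, it has exactly one $\mathrm{Ext}_0$ point, namely $e_K=(\inf h,\sup h)$. The types $\mathrm{Ext}_0$ and $\mathrm{Ext}_1$ are written $\mathrm{Ext}_0^+$ and $\mathrm{Ext}_1^-$ in [2].

Homology is additive over components, so $\mathrm{Dg}(\tilde f)$ is the disjoint union of the diagrams $\mathrm{Dg}(\tilde f|_K)$. Points with equal coordinates are kept distinct.

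### 4.2 Generalized structure of TTMap

Let $\mathcal I$ consist of $\mathbb R$ and a family of pairwise disjoint nonempty intervals. This includes all the covers considered in [2]. The graph $\mathrm M(X,f,\mathcal I)$ has a node labelled $I$ for each $I\in\mathcal I$ and each connected component of $f^{-1}(I)$. Two nodes are adjacent when their components intersect.

**Definition 4.1** ([2]). The *descriptor* is

$$\mathrm{DM}(X,f,\mathcal I)=\big(\mathrm{Dg}(\tilde f),\ \phi,\ \{\Delta_I\}_{I\in\mathcal I}\big),$$

where $\phi$ sends every point of $\mathrm{Dg}(\tilde f|_K)$ to $e_K$, and $\Delta_I=\{(t,t):t\in I\}$ records the interval $I$.

Table 2 defines the *lifespan* of a point $(x,y)$. We say that the point *counts for* an interval $I$ if its lifespan meets $I$ and has no open endpoint in $I$. The last column spells this out for a compact interval.

| Type | Lifespan | Counts for $[a,b]$ |
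|---|---|---|
| $\mathrm{Ord}_0$ | $[x,y)$ | $x\le b<y$ |
| $\mathrm{Ext}_0$ | $[x,y]$ | $x\le b$ and $a\le y$ |
| $\mathrm{Rel}_1$ | $(y,x]$ | $y<a\le x$ |
| $\mathrm{Ext}_1$ | $(y,x)$ | $y<a$ and $b<x$ |

*Table 2. Lifespans and the counting rule.*

From the descriptor alone, build a graph as follows.

1. For each $\mathrm{Ext}_0$ point, create a central node labelled $\mathbb R$.
2. For each $I\in\mathcal I\setminus\{\mathbb R\}$ and each point $p$ that counts for $I$, create a node $(I,p)$ labelled $I$.
3. Join $(I,p)$ to the central node of $\phi(p)$.

**Theorem 4.2 (Completeness).** *For every component $K$ of $R$, with $h=\tilde f|_K$, and every nonempty interval $I\subseteq\mathbb R$,*

$$\beta_0\big(h^{-1}(I)\big)=\#\{p\in\mathrm{Dg}(h): p\text{ counts for }I\}.\tag{2}$$

*The graph built above is isomorphic to $\mathrm M(X,f,\mathcal I)$ by an isomorphism that preserves labels. In particular, $\mathrm{DM}(X,f,\mathcal I)$ determines $\mathrm M(X,f,\mathcal I)$.*

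The proof rests on the following identity.

**Lemma A.** *Let a finite multigraph $K$ be the union of subgraphs $A$ and $B$, and let $\rho:H_1(A)\to H_1(K,B)$ be induced by inclusion. Then*

$$\beta_0(A\cap B)=\big[\beta_0(A)-\beta_0(K,B)\big]+\big[\beta_1(K,B)-\operatorname{rank}\rho\big].\tag{3}$$

*Proof.* The vertices and edges of $A$ are those of $A\cap B$ together with those of $K$ not in $B$. Hence, by (1),

$$\beta_0(A)-\beta_1(A)=\beta_0(A\cap B)-\beta_1(A\cap B)+\beta_0(K,B)-\beta_1(K,B).$$

The map $\rho$ erases from a cycle its edges in $B$. Its kernel is thus the space of cycles in $A\cap B$, and

$$\beta_1(A)=\beta_1(A\cap B)+\operatorname{rank}\rho.$$

Adding the two equations gives (3). $\square$

*Proof of Theorem 4.2.*

**Compact intervals.** Let $I=[a,b]$ with $a\le b$. Subdivide $K$ at heights $a$ and $b$. Then $A=K_{\le b}$ and $B=K_{\ge a}$ are subgraphs with union $K$ and intersection $h^{-1}(I)$. Contract any unbounded edges onto their vertices. This deformation retracts $K$, $A$ and $B$ simultaneously and fixes $A\cap B$, so Lemma A applies.

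A point of degree $0$ that is alive in $(K,B)$ must be $e_K$. It then satisfies $x\le y<a\le b$, so it is also alive in $A$. Consequently:

- the first bracket of (3) is the number of points of degree $0$ alive in $A$ but not in $(K,B)$;
- the second bracket is the number of points of degree $1$ alive in $(K,B)$ but not in $A$.

By Table 1, these are exactly the points in the last column of Table 2. This proves (2) for compact $I$.

**Arbitrary intervals.** Choose a nonempty $[a,b]\subseteq I$ containing the finitely many critical values and diagram coordinates that lie in $I$. No vertex lies over $I\setminus[a,b]$. So $h^{-1}(I)$ is obtained from $h^{-1}([a,b])$ by attaching segments, each at one end only, and the two sets have the same number of components. Each diagram coordinate lies below, in or above $I$ exactly as it does for $[a,b]$, so the same points count for both intervals. Hence (2) holds for $I$.

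**Passage from $X$ to $R$.** Let $I\in\mathcal I$ and let $C$ be a component of $\tilde f^{-1}(I)$. Then $C$ is the intersection of an open and a closed subset of $R$. A quotient map remains one when restricted over an open or a closed set, so $\pi^{-1}(C)\to C$ is a quotient map. Its fibres are connected, so a separation of $\pi^{-1}(C)$ would descend to a separation of $C$. Thus $\pi^{-1}(C)$ is connected. Since $\pi$ maps connected sets to connected sets, the sets $\pi^{-1}(C)$ are exactly the components of $f^{-1}(I)$. Two such preimages intersect precisely when their images do, so $\mathrm M(X,f,\mathcal I)\cong\mathrm M(R,\tilde f,\mathcal I)$.

**The graph.** The intervals other than $\mathbb R$ are disjoint, and each component over one of them lies in exactly one component $K$ of $R$. Hence $\mathrm M(R,\tilde f,\mathcal I)$ is a disjoint union of stars, one for each $K$. The star of $K$ has $\beta_0(K\cap\tilde f^{-1}(I))$ leaves labelled $I$, for each $I\neq\mathbb R$ in $\mathcal I$. The constructed graph also has one star for each $K$, with one leaf labelled $I$ for each point of $\phi^{-1}(e_K)=\mathrm{Dg}(\tilde f|_K)$ that counts for $I$. By (2), the stars agree. $\square$

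Taking $I=\{\alpha\}$ in (2) and summing over $K$ gives the level-set identity of [2] for every $\alpha$, critical or not: $\tilde f^{-1}(\alpha)$ has as many components as there are lifespans containing $\alpha$.

## References

Statement and section numbers refer to the arXiv versions where these are listed.

[1] G. Singh, F. Mémoli and G. Carlsson. Topological methods for the analysis of high dimensional data sets and 3D object recognition. *Eurographics Symposium on Point-Based Graphics*, 2007.

[2] R. Jeitziner, M. Carrière, J. Rougemont, S. Oudot, K. Hess and C. Brisken. Two-Tier Mapper: a user-independent clustering method for global gene expression analysis based on topology. arXiv:1801.01841, January 2018.

[3] D. Cohen-Steiner, H. Edelsbrunner and J. Harer. Extending persistence using Poincaré and Lefschetz duality. *Foundations of Computational Mathematics* 9:79–103, 2009.

[4] U. Bauer, X. Ge and Y. Wang. Measuring distance between Reeb graphs. *Symposium on Computational Geometry*, 2014.

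[5] M. Carrière and S. Oudot. Structure and stability of the one-dimensional Mapper. *Foundations of Computational Mathematics* 18, 2018. arXiv:1511.05823.

[6] P. Bendich, H. Edelsbrunner, D. Morozov and A. Patel. Homology and robustness of level and interlevel sets. *Homology, Homotopy and Applications* 15(1):51–72, 2013. arXiv:1102.3389.

[7] G. Carlsson, V. de Silva and D. Morozov. Zigzag persistent homology and real-valued functions. *Symposium on Computational Geometry*, 2009.

[8] U. Bauer, M. B. Botnan and B. Fluhr. Universal distances for extended persistence. arXiv:2007.01834.

[9] M. Tian and Y. Wang. A limit theorem for the 1st Betti number of layer-1 subgraphs in random graphs. arXiv:1911.00585.

[10] V. de Silva, E. Munch and A. Patel. Categorified Reeb graphs. *Discrete & Computational Geometry* 55, 2016. arXiv:1501.04147.
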